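# Sharp Area Bounds for the Retrieval Phase of Log-Sum-Exp Dense Associative Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how far the retrieval phase of log-sum-exp Dense Associative Memory can be enlarged by replacing the sphere with another state space. States and patterns in $\mathbb R^N$ have squared norm $N$, the $e^{\alpha N}$ patterns are i.i.d., and the state space is chosen before they are drawn. We use a static, sharp-kernel criterion: a sample from a pattern's Gibbs state must be nearest to that pattern. If the patterns are drawn from the measure of a temperature-independent state space, the phase boundary obeys $\int_0^T\alpha_c\le f(T)$, where $f$ is the spherical retrieval free energy. Hence the retrieval region has area at most $1$, and any gain over the sphere is paid for at a lower temperature. We construct state spaces that attain the resulting optimum $f(T)/T$ at any chosen temperature, about $2T$ times the spherical load for large $T$. If the pattern law may differ from the state measure, the supremum of the area is exactly $2$. If the state space may also depend on temperature, the area can be infinite, but $\int T\alpha_c^2\,dT\le4$, and for bounded curves this condition is sharp up to a constant factor. For uniform patterns, no state space improves on the sphere.

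## 1. Introduction

The performance of an associative memory under noise is summarized by a region in the plane of load and temperature. For the network of Hopfield (1982), this region was computed by Amit et al. (1985). Dense Associative Memory (DAM) raises the number of patterns to a power of the dimension $N$ (Krotov and Hopfield, 2016), and with exponential interactions to $M=e^{\alpha N}$ (Demircigil et al., 2017; Ramsauer et al., 2021). Lucibello and Mézard (2024) found the zero-temperature threshold of the log-sum-exp (LSE) model.

Petrova, Polyachenko and State (2026a) studied this model on the sphere at temperature $T$. They split the free energy of a memory into a kernel energy and a *geometric entropy* $\frac12\ln(1-\phi^2)$, where $\phi$ is the alignment with the target. The equilibrium alignment and free energy are

$$
\phi(T)=\frac{\sqrt{T^2+4}-T}{2},\qquad f(T)=1-\phi(T)-\frac T2\ln\bigl(1-\phi(T)^2\bigr). \tag{1}
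$$

Comparing $f$ with a Gaussian noise floor gave the boundary $\frac12(1-f)^2$. Their later paper (2026b) uses exact spherical tails and follows the retrieval state until it disappears. For a sharp kernel this gives the higher boundary

$$
\alpha_S(T)=-\tfrac12\ln\bigl(1-\phi(T)^2\bigr), \tag{2}
$$

which we take as the baseline.

The entropy in (2) comes from the sphere, so a different geometry might give a larger retrieval region. Other geometries have been studied, including hidden manifolds at zero temperature (Achilli et al., 2025), Riemannian manifolds (Balasubramanian and Shi, 2026) and hyperbolic space (Wu et al., 2026). To our knowledge, the thermal phase boundary has not been optimized over geometries. We do this with the dimension and the norm held fixed, so that temperatures are comparable between models.

The limits that we find constrain the whole curve $\alpha_c(T)$ at once. They concern the LSE energy with i.i.d. patterns, a state space chosen before the patterns, and the static sharp-kernel criterion of Section 2.

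(i) If patterns are drawn from the measure of a fixed state space, then $\int_0^T\alpha_c\le\int_0^T\alpha_S=f(T)$ for all $T$. The total area is at most $1$.

(ii) In that class the optimal load at a given temperature is exactly $f(T)/T$. In the limit of small loads, area is the only obstruction to reaching a prescribed curve.

(iii) If the pattern law is also free, the supremum of the area is $2$.

(iv) If the state space can also be changed with $T$, then $\int T\alpha_c^2\,dT\le4$, with a converse up to a constant factor for bounded curves. If the patterns are uniform on the sphere, none of this freedom helps.

The first result is similar in spirit to the area theorems of coding theory (Ashikhmin et al., 2004; Méasson et al., 2008) and to the I-MMSE identity (Guo et al., 2005). Those integrate a measure of residual uncertainty to obtain a rate. Here a rate is integrated to obtain an energy. Other borrowed ideas are credited where they are used.

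**Paper outline.** Section 2 defines the models. Section 3 relates load to geometric entropy and compares free energies. Section 4 gives the bounds and the examples. Section 5 concludes, and the longer proofs are in Appendices A–D.

## 2. Dense Associative Memory on a General State Space

Let $S_N=\{x\in\mathbb R^N:|x|^2=N\}$, with uniform probability measure $\sigma_N$. A *state space* is a Borel probability measure $\nu_N$ on $S_N$. This covers the hypercube, tori, submanifolds and finite codes. The patterns $\xi^1,\dots,\xi^M$ are i.i.d. with a law $\pi_N$ on $S_N$.

A *design* is a deterministic sequence $(\pi_N,\nu_N)$, defined for all large $N$. We distinguish three nested classes.

- In a *tunable* design, $\nu_N$ may depend on $T$, but $\pi_N$ may not.
- In a *fixed* design, neither depends on $T$.
- A *matched* design is a fixed design with $\pi_N=\nu_N$.

The spherical and binary models are matched. Adding a bounded, pattern-independent potential $V$ to the energy gives a tunable design, because it reweights $\nu_N$ by $e^{-V/T}$.

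Write $K_T(x,y)=e^{-|x-y|^2/2T}$. The LSE energy with sharpness $\beta_{\rm net}$ is

$$
H(x)=-\frac1{\beta_{\rm net}}\ln\sum_{\mu=1}^M K_{1/\beta_{\rm net}}(x,\xi^\mu). \tag{3}
$$

Where one pattern $\xi$ dominates the sum, $H(x)\approx|x-\xi|^2/2$. The corresponding retrieval state is

$$
G_{\xi,T}(dx)=\frac{K_T(x,\xi)\,\nu_N(dx)}{Z(\xi,T)},\qquad Z(\xi,T)=\int K_T(x,\xi)\,\nu_N(dx).
$$

**Definition.** Let $M=\lceil e^{\alpha N}\rceil$ and $x\sim G_{\xi^1,T}$. *Retrieval holds at $(\alpha,T)$* if

$$
\mathbb P\bigl(|x-\xi^1|<|x-\xi^\mu|\ \text{ for all }\mu\ge2\bigr)\to1 .
$$

Let $\alpha_c(T)$ be the supremum of such $\alpha\ge0$. Integral bounds are stated for the non-increasing envelope $\alpha^*(T)=\sup_{t\ge T}\alpha_c(t)\ge\alpha_c(T)$.

This criterion expresses the self-consistency of the single-pattern approximation. For $\beta_{\rm net}=\infty$, the full Gibbs measure and $G_{\xi^1,T}$ agree after conditioning on the Voronoi cell of $\xi^1$. Retrieval says that this conditioning has a vanishing effect on $G_{\xi^1,T}$. Our upper bounds also apply to single-pattern dominance at finite $\beta_{\rm net}$, since a term that dominates (3) is its largest term.

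## 3. Statistical Mechanics of a Single Memory

This section establishes three facts about the retrieval state. All logarithms are natural.

### 3.1 Geometric Entropy Bounds the Load

Let $I_N(T)$ be the mutual information between $\xi\sim\pi_N$ and $x\sim G_{\xi,T}$. For a fixed design, put

$$
f_N(T)=-\frac TN\,\mathbb E\ln Z(\xi,T).
$$

The Gibbs variational formula reads

$$
-T\ln Z(\xi,T)=\min_Q\Bigl\{\tfrac12\mathbb E_Q|x-\xi|^2+T\,\mathrm{KL}(Q\,\|\,\nu_N)\Bigr\}.
$$

So $-(T/N)\ln Z(\xi,T)$ is concave and non-decreasing in $T$, with values in $[0,2]$, and the same holds for $f_N$. Differentiation gives

$$
f_N'(T)=\frac1N\,\mathbb E\,\mathrm{KL}(G_{\xi,T}\,\|\,\nu_N)\ \ge\ \frac{I_N(T)}N. \tag{4}
$$

Thus $-f_N'$ is the geometric entropy of a general state space.

**Lemma 1.** *Every tunable design satisfies $\alpha_c(T)\le\liminf_N I_N(T)/N$. Every fixed design satisfies*

$$
\alpha^*(T)\le\liminf_N f_N'(T),\qquad \int_0^T\alpha^*(t)\,dt\le\liminf_N f_N(T).
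$$

*Proof.* Let $\Xi$ be the list of patterns. Let $J$ be an independent uniform index, and draw $x\sim G_{\xi^J,T}$. If retrieval holds, the nearest-pattern rule recovers $J$ from $(x,\Xi)$ with probability $p_N\to1$. Fano's inequality gives

$$
p_N\ln M-\ln2\le I(J;x\mid\Xi)\le I(J,\Xi\,;x)=I(\xi^J;x)=I_N(T).
$$

This proves the first claim. The second follows from (4), because $f_N'$ is non-increasing. The third follows from Fatou's lemma and $f_N\ge0$. ∎

### 3.2 When the Entropy Equals the Load

For a matched design, define

$$
h_N(T)=-\frac TN\ln\sup_{x\in\operatorname{supp}\nu_N}Z(x,T)\ \le\ f_N(T).
$$

Call the design *regular with free energy $g$* if $h_N(T)$ and $f_N(T)$ both converge to $g(T)$ for every $T>0$. Both functions are non-decreasing. For continuous $g$ it therefore suffices to check rational $T$.

**Lemma 2.** *For a regular design, $\alpha_c(T)$ is at least the right derivative $g'_+(T)$. Wherever $g$ is differentiable, $\alpha_c(T)=\alpha^*(T)=g'(T)$.*

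*Proof.* By concavity, $f_N'(T)\to g'(T)$ wherever $g'$ exists. Lemma 1 then gives the upper bound.

For the lower bound, let $\alpha<g'_+(T)$. Choose $T'>T$ and $\alpha'$ with

$$
\alpha<\alpha'<\frac{g(T')-g(T)}{T'-T},
$$

and put $d=g(T)-T\alpha'$. The variable $-(T/N)\ln Z(\xi^1,T)-h_N(T)$ is nonnegative and its mean tends to zero. It therefore tends to zero in probability. Hence

$$
\begin{aligned}
G_{\xi^1,T}\bigl(|x-\xi^1|^2>2Nd\bigr)&\le e^{-Nd(1/T-1/T')}\,\frac{Z(\xi^1,T')}{Z(\xi^1,T)}\\
&\le\exp\Bigl(\frac N{T'}\bigl[\alpha'(T'-T)-g(T')+g(T)\bigr]+o_{\mathbb P}(N)\Bigr),
\end{aligned}
$$

and the bracket is negative. So $K_T(x,\xi^1)\ge e^{-Nd/T}$ with high probability.

The other patterns are independent of $x$, which lies in the support of $\nu_N$. Thus

$$
\mathbb E\sum_{\mu\ge2}K_T(x,\xi^\mu)\le Me^{-Nh_N(T)/T}=e^{-Nd/T}\,e^{-N(\alpha'-\alpha)+o(N)}.
$$

By Markov's inequality, $\sum_{\mu\ge2}K_T(x,\xi^\mu)/K_T(x,\xi^1)\to0$ in probability. This implies retrieval. ∎

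The proof also shows that the target dominates (3) for every $\beta_{\rm net}\ge1/T$.

On the sphere, $Z(\xi,T)=z_N(T)$ does not depend on $\xi$. Laplace's method gives

$$
-\frac TN\ln z_N(T)\ \longrightarrow\ \min_{|\phi|<1}\Bigl[1-\phi-\frac T2\ln(1-\phi^2)\Bigr]=f(T).
$$

Since $f'=\alpha_S$, Lemma 2 recovers the boundary (2). We will use that $f$ increases from $0$ to $1$, while $f(T)/T$ decreases strictly from $\infty$ to $0$.

### 3.3 The Sphere Has the Largest Free Energy

The next inequality is a special case of the maximum diversity theorem of Leinster and Roff (2021). We give a direct proof.

**Lemma 3.** *If $\pi_N=\nu_N$, then $f_N(T)\le-(T/N)\ln z_N(T)$ for all $N$ and $T$.*

*Proof.* Put $w(x)=Z(x,T)^{-1/2}$. Let $m=w\,\nu_N$, with total mass $|m|$. From $2w(x)w(y)\le w(x)^2+w(y)^2$ we get $\iint K_T\,dm\,dm\le1$. The Gaussian kernel is positive definite, and $\int K_T(x,y)\,\sigma_N(dy)=z_N(T)$ on $S_N$. Therefore

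$$
0\le\iint K_T\;d(m-|m|\sigma_N)\,d(m-|m|\sigma_N)=\iint K_T\,dm\,dm-z_N(T)|m|^2 .
$$

So $\mathbb E\,Z(\xi,T)^{-1/2}=|m|\le z_N(T)^{-1/2}$. Jensen's inequality gives $\mathbb E\ln Z(\xi,T)\ge\ln z_N(T)$. ∎

## 4. Retrieval Boundaries

We now treat the three classes of designs in increasing order of generality.

### 4.1 The Area Bound for Matched Designs

**Theorem 1.** *Every matched design satisfies*

$$
\int_0^T\alpha^*(t)\,dt\ \le\ \int_0^T\alpha_S(t)\,dt=f(T)\qquad\text{for all }T>0. \tag{5}
$$

*In particular:*

*(a) the retrieval region has area at most $1$;*

*(b) $\alpha_c(T)\le f(T)/T$;*

*(c) if $\alpha_c(T)>\alpha_S(T)$, then $\alpha_c(t)<\alpha_S(t)$ for some $t<T$.*

*Proof.* Lemmas 1 and 3 give (5). Letting $T\to\infty$ gives (a), and the monotonicity of $\alpha^*$ gives (b). In (c), continuity of $\alpha_S$ shows that $\alpha^*>\alpha_S$ on an interval ending at $T$. By (5), $\alpha^*(t)<\alpha_S(t)$ for some smaller $t$. ∎

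Many familiar geometries have area exactly $1$. Let $\rho$ be the invariant measure on an orbit in $S_d$ of a compact group of orthogonal maps, and suppose that $\rho$ has mean zero. Along multiples of $d$, the design $\nu_N=\rho^{\otimes N/d}$ has $h_N=f_N=g$, with $g(0+)=0$ and $g(\infty)=1$. Lemma 2 gives $\int_0^\infty\alpha_c=1$. So binary spins, planar spins and centered Potts spins all enclose the same area as the sphere.

### 4.2 Designs That Attain the Bound

A *profile* is a non-increasing, right-continuous function $a:(0,\infty)\to[0,\infty)$. A design *reaches* $a$ if $\alpha_c(T)\ge a(T)$ for every $T$.

**Theorem 2.** *Fix $\tau>0$.*

*(a) Some matched design has $\alpha_c(T)=f(\tau)/\tau$ for $T<\tau$, and $\alpha_c(T)=\alpha_S(T)$ for $T>\tau$.*

*(b) Every profile with $\sup a\le f(\tau)/\tau$ and $\int_0^\infty a\le f(\tau)$ is reached by a matched design.*

The proof is in Appendix A. The design in (a) replaces the part of the spherical phase diagram below $\tau$ by a rectangle of the same area. Letting $\tau$ decrease to $T$ and using Theorem 1(b), we obtain

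$$
\sup_{\text{matched designs}}\alpha_c(T)=\frac{f(T)}T=\alpha_S(T)+\frac{1-\phi(T)}T. \tag{6}
$$

For large $T$ this is asymptotic to $1/T$, whereas $\alpha_S(T)\sim1/(2T^2)$.

| $T$ | Sphere, $\alpha_S(T)$ | Optimum, $f(T)/T$ |
|---|---|---|
| $0.1$ | $1.176$ | $1.664$ |
| $1$ | $0.241$ | $0.623$ |
| $10$ | $0.0049$ | $0.095$ |

Part (b) shows that area is the only obstruction at small loads. Let $a$ be a bounded profile, and consider the area-preserving stretch $a_s(T)=a(T/s)/s$. If $\int a<1$, choose $\tau$ with $f(\tau)\ge\int a$. Then a matched design reaches $a_s$ for every large $s$. If $\int a>1$, Theorem 1 shows that no matched design reaches any $a_s$.

The gain in (6) does not require discrete states. Its leading term $1/T$ also survives the stricter noise-floor criterion of Petrova et al. (2026a). Both points are proved in Appendix A.3.

### 4.3 Fixed Designs

Lemma 3 uses the fact that patterns and states share a measure. Without that condition the area can double.

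**Theorem 3.** *Every fixed design satisfies $\int_0^\infty\alpha^*\le2$. For each $\varepsilon>0$, some fixed design has a retrieval region containing finitely many disjoint rectangles of total area at least $2-\varepsilon$.*

The upper bound is Lemma 1 together with $f_N\le2$. In the example (Appendix B), heating moves the state through a sequence of codes, from near one pole of the sphere to near the opposite pole. Each code reads a different component of the pattern.

The upper bound uses only the depth of the well. For any single-pattern energy with values in $[0,N\Delta]$, the same proof bounds the area by $\Delta$. A fixed design that retrieves a fixed positive load at every temperature therefore needs unbounded depth. The log-sum-ReLU energy of Hoover et al. (2025) has such wells when its regularizing constant is zero.

### 4.4 Tunable Designs

For a tunable design there is no single free energy to differentiate. A constraint remains because one pattern law must serve all temperatures.

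**Theorem 4.** *Every tunable design satisfies*

$$
\int_0^\infty T\,\alpha^*(T)^2\,dT\le4 .
$$

*Conversely, every profile with $\sup a\le1/10$ and $\int_0^\infty Ta(T)^2\,dT\le1/300$ is reached by a tunable design.*

The proof is in Appendix C. It follows that a positive multiple of a bounded profile can be reached if and only if $\int Ta^2\,dT<\infty$. A tail of order $1/(T\ln T)$ is possible, and it encloses infinite area. A tail of order $1/(T\sqrt{\ln T})$ is impossible, although (6) provides order $1/T$ at any single large temperature.

All these gains need structured patterns.

**Theorem 5.** *If $\pi_N=\sigma_N$, every tunable design satisfies $\alpha_c(T)\le\alpha_S(T)$ for all $T$.*

The proof is in Appendix D. For uniform patterns, the sphere is therefore optimal at each temperature, even when a pattern-independent potential is allowed.

## 5. Conclusion

For LSE memories with i.i.d. patterns and the criterion of Section 2, the possible improvement over the spherical phase diagram depends on what may be changed.

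| Designs | Bound | Sharpness |
|---|---|---|
| Uniform patterns | $\alpha_c\le\alpha_S$ | Attained by the sphere |
| Matched | $\int_0^T\alpha^*\le f(T)$ | Attained by the sphere and by a rectangle |
| Fixed | $\int_0^\infty\alpha^*\le2$ | The constant is optimal |
| Tunable | $\int_0^\infty T(\alpha^*)^2\,dT\le4$ | Up to a constant, for bounded profiles |

Three limitations remain. First, the criterion is static. It does not measure how quickly a local dynamics finds the retrieval state, or how long that dynamics can stay trapped outside the retrieval region. Second, we do not characterize all matched profiles at large loads. Third, we do not know the best constant in Theorem 4.

## Impact Statement

This is a mathematical study of idealized memory models. It uses no data and proposes no deployed system.

## Appendix A. Construction of the Matched Designs

### A.1 One Rectangle: Theorem 2(a)

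Put $R=f(\tau)/\tau$ and $L=\lceil e^{RN}\rceil$. This rate is the zero-temperature threshold of Lucibello and Mézard (2024) at sharpness $1/\tau$. We use a random code of this rate, after a standard expurgation, as the state space.

Enumerate the positive rationals as $t_1,t_2,\dots$. Draw $y_1,\dots,y_{2L}$ independently from $\sigma_N$, and set

$$
B_i=\sum_{k\ge1}\frac{2^{-k}}{2L\,z_N(t_k)}\sum_{j\ne i}K_{t_k}(y_i,y_j).
$$

Then $\mathbb EB_i<1$. Fix an outcome in which the points are distinct and the average of the $B_i$ is at most $1$. At least $L$ indices have $B_i\le2$. Let $\nu_N$ be uniform on a set $C$ of $L$ such points. For $x\in C$ and every $k$,

$$
\frac1L\sum_{y\in C\setminus\{x\}}K_{t_k}(x,y)\le2^{k+2}z_N(t_k). \tag{7}
$$

Put $g_\tau(T)=\min\{RT,f(T)\}$. By (7), $Z(x,t_k)\le1/L+2^{k+2}z_N(t_k)$. Hence $\liminf h_N\ge g_\tau$ at every rational temperature. The bound $Z\ge1/L$ and Lemma 3 give $\limsup f_N\le g_\tau$.

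The design is therefore regular with free energy $g_\tau$. Since $f(T)/T$ is decreasing, $g_\tau(T)$ equals $RT$ for $T\le\tau$ and $f(T)$ for $T\ge\tau$. Lemma 2 proves (a). ∎

### A.2 A General Profile: Theorem 2(b)

First suppose that

$$
a(T)=\sum_{j=1}^k r_j\mathbf 1\{T<T_j\},\qquad r_j,T_j>0,\qquad \sum_jr_j<R,\qquad\sum_jr_jT_j<f(\tau).
$$

Take disjoint blocks of $n_j=\lfloor Nr_j/R\rfloor$ coordinates. On block $j$, place the code of Appendix A.1 in dimension $n_j$, scaled by $\sqrt{T_j/\tau}$. Take the product of these measures. It uses fewer than $N$ coordinates, and its squared norm is

$$
\sum_j\frac{n_jT_j}\tau\le\frac N{f(\tau)}\sum_jr_jT_j<N .
$$

Set the remaining coordinates to constants that bring the squared norm to $N$.

The partition function factorizes over blocks. Block $j$ at temperature $T$ is the unscaled code at temperature $T\tau/T_j$. So the product is regular with

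$$
g(T)=\sum_j\frac{r_jT_j}{R\tau}\,g_\tau\!\Bigl(\frac{T\tau}{T_j}\Bigr).
$$

Term $j$ is non-decreasing, and it has slope $r_j$ on $(0,T_j)$. Consequently

$$
g(T')-g(T)\ge\int_T^{T'}a\qquad(0<T<T'). \tag{8}
$$

For a general profile, define

$$
a_k(T)=\Bigl(1-\frac1k\Bigr)\,a\Bigl(\frac{\lfloor kT\rfloor+1}k\Bigr)\mathbf 1\{T<k\}.
$$

These step functions satisfy the strict inequalities above and converge pointwise to $a$. The corresponding free energies $g^{(k)}$ are concave, non-decreasing and bounded. Pass to a subsequence along which they converge pointwise to a function $g$. This limit is concave, hence continuous on $(0,\infty)$, and it satisfies (8) by dominated convergence.

In dimension $N$, use design number $k=k(N)$. Let $k(N)\to\infty$ slowly enough that its $h_N$ and $f_N$ are within $1/k$ of $g^{(k)}$ at $t_1,\dots,t_k$. The resulting design is regular with free energy $g$. Lemma 2, (8) and right-continuity give $\alpha_c(T)\ge g'_+(T)\ge a(T)$. ∎

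### A.3 Robustness of the Construction

*Continuous states.* For fixed $N$ and $M$, the law of $(\xi^1,\dots,\xi^M,x)$ is weakly continuous in $(\nu_N,T)$. Success is an open event, so its probability is jointly lower semicontinuous. For fixed $\nu_N$ it is continuous in $T$. By compactness, every measure sufficiently close to $\nu_N$ loses at most $1/N$ in success probability, uniformly over $T\in[1/N,N]$ and $M\le e^{N^2}$. Smooth, strictly positive densities are weakly dense. The lower bounds of Theorem 2 therefore hold for such densities on $S_N$.

*The noise-floor criterion.* Petrova et al. (2026a) require the retrieval free energy to lie below the energy density of the best-aligned spurious pattern. Given $T$, choose $R$ with $RT+\sqrt{2R}=1$, and use the code of rate $R$. Put $\psi=\sqrt{2R}$. By (7), for $x\in C$,

$$
\nu_N\{y:x\cdot y\ge N\psi\}\le\frac1L+2^{k+2}z_N(t_k)\,e^{N(1-\psi)/t_k}.
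$$

Choose $t_k$ with $\phi(t_k)$ close to $\psi$. The exponential rate of the last term is then close to $\frac12\ln(1-2R)<-R$. So for $\alpha<R$, with high probability no spurious pattern has alignment $\psi$ or more. The noise floor is at least $1-\psi=RT\ge g_\tau(T)$, as required. Finally, $R\sim1/T$ as $T\to\infty$.

## Appendix B. Construction of a Fixed Design with Area Close to 2

Fix $\eta\in(0,1/4)$. For a large integer $k$, set

$$
\delta=\frac{2-\eta}k,\qquad s=k^{-1/4},\qquad\theta=\frac\delta s,\qquad\theta_0=\sqrt{1-k\theta^2}.
$$

As $k\to\infty$, we have $s\to0$ and $\theta_0\to1$. We can therefore fix $k$ and numbers $u_1>\dots>u_k$ with $\theta_0(u_j-u_{j+1})=\delta$ and $u_j^2+s^2\le1$.

Put $T_0=0$ and, for $1\le j\le k$,

$$
T_j=T_1\eta^{1-j},\qquad\beta_j=1/T_j,\qquad r_j=(1-2\eta)\delta\beta_j .
$$

Choose $T_1$ so large that $r_1<\eta^2/(2k)$.

Take $k$ orthogonal subspaces of dimension $n=\lfloor(N-2)/k\rfloor$, and orthonormal vectors $e,e'$ perpendicular to all of them. In subspace $j$, choose a set $C_j$ of $\lceil e^{r_jN}\rceil$ unit vectors with pairwise inner products at most $\eta$. Greedy selection achieves this for large $N$, because a cap $\{c:c\cdot c_0>\eta\}$ has measure at most $e^{-n\eta^2/2}$.

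A pattern is

$$
\xi=\sqrt N\Bigl(\theta_0e+\theta\sum_jc_j\Bigr),
$$

with independent uniform $c_j\in C_j$. The states are

$$
x_{j,c}=\sqrt N\Bigl(u_je+sc+\sqrt{1-u_j^2-s^2}\;e'\Bigr),\qquad c\in C_j .
$$

Give $x_{j,c}$ a mass proportional to $e^{Nb_j}$, where $b_1=0$ and $b_{j+1}=b_j+\delta\beta_j$.

Let $\beta=1/T$. Up to a common factor, the Gibbs weight of $x_{j,c}$ is

$$
\exp\bigl(N[\ell_j-\beta\delta(1-c\cdot c_j)]\bigr),\qquad\ell_j=b_j+\beta(\theta_0u_j+\delta).
$$

We have $\ell_j-\ell_{j+1}=\delta(\beta-\beta_j)$, and we use this relation to define $\ell_{k+1}$.

Suppose that $T_{j-1}<T<T_j$. Then $\ell_j$ is the strict maximum of $\ell_1,\dots,\ell_{k+1}$. For each $i$, the total weight of the states $x_{i,c}$ with $c\ne c_i$ has exponent at most

$$
\ell_i+r_i-(1-\eta)\beta\delta=\eta\ell_i+(1-\eta)\ell_{i+1}-\eta\delta\beta_i<\ell_j .
$$

The Gibbs state thus concentrates on the single point $x_{j,c_j}$.

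Another pattern is at least as close to this point only if its $j$th component is also $c_j$. This happens for some pattern with probability at most $Me^{-r_jN}$. So retrieval holds for all $\alpha<r_j$ and $T\in(T_{j-1},T_j)$. These rectangles have total area

$$
\sum_jr_j(T_j-T_{j-1})\ge(2-\eta)(1-2\eta)(1-\eta),
$$

which tends to $2$ as $\eta\to0$. This proves Theorem 3. ∎

## Appendix C. Derivation of the Bound for Tunable Designs

### C.1 The Upper Bound

We condition on a nearly optimal description of the pattern, after which further information reduces its variance only at a bounded rate. This resembles correlation rounding (Raghavendra and Tan, 2012). The covariance bound (11) is the symmetrized-divergence argument used for Gibbs algorithms by Aminian et al. (2021).

Fix $N$, and let $\xi\sim\pi_N$. For a random variable $U$ with $I(\xi;U)<\infty$, write

$$
\mathcal E(U)=\frac1N\,\mathbb E\bigl|\mathbb E[\xi\mid U]\bigr|^2,\qquad i(U)=\frac1NI(\xi;U).
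$$

For $\lambda>0$, put

$$
\Phi(\lambda)=\sup_U\bigl\{\mathcal E(U)-\lambda\,i(U)\bigr\}.
$$

This function depends only on $\pi_N$. It is convex and non-increasing, with values in $[0,1]$. Let $s(\lambda)$ be minus its left derivative. Then $s$ is nonnegative and non-increasing, and $\int_0^\infty s\le1$.

Fix $\lambda$, and choose $U=U_\varepsilon$ within $\varepsilon$ of the supremum. For $\lambda'<\lambda$,

$$
\Phi(\lambda')\ge\Phi(\lambda)-\varepsilon+(\lambda-\lambda')\,i(U_\varepsilon).
$$

Letting $\varepsilon\to0$ and then $\lambda'\uparrow\lambda$ gives

$$
\limsup_{\varepsilon\to0}i(U_\varepsilon)\le s(\lambda). \tag{9}
$$

Now take any state space and any $T$. Draw $x\sim G_{\xi,T}$, independently of $U$ given $\xi$. Put

$$
q=\frac1NI(\xi;x\mid U),\qquad \Delta=\mathcal E(U,x)-\mathcal E(U)=\frac1N\,\mathbb E\bigl|\mathbb E[\xi\mid U,x]-\mathbb E[\xi\mid U]\bigr|^2 .
$$

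The density $\gamma(x\mid\xi)$ of $G_{\xi,T}$ with respect to $\nu_N$ is bounded, so $q$ is finite. The pair $(U,x)$ is admissible in the definition of $\Phi$. Therefore

$$
\Delta\le\lambda q+\varepsilon. \tag{10}
$$

Given $U$, let $\xi'$ be a copy of $\xi$ that is independent of $(\xi,x)$. The conditional density of $x$ given $U$ is the average of $\gamma(\cdot\mid\xi')$. Also, $\ln\gamma(x\mid\xi)$ is $x\cdot\xi/T$ plus a function of $\xi$ alone. Jensen's inequality and Cauchy–Schwarz give

$$
\begin{aligned}
Nq&\le\mathbb E\ln\gamma(x\mid\xi)-\mathbb E\ln\gamma(x\mid\xi')\\
&=\frac1T\,\mathbb E\Bigl[x\cdot\bigl(\mathbb E[\xi\mid U,x]-\mathbb E[\xi\mid U]\bigr)\Bigr]\le\frac{N\sqrt\Delta}T .
\end{aligned}\tag{11}
$$

By (10) and (11), $T^2q^2\le\lambda q+\varepsilon$. The chain rule gives $I_N(T)/N\le i(U)+q$. Letting $\varepsilon\to0$ and using (9), we obtain

$$
\frac{I_N(T)}N\le b_N(T):=\inf_{\lambda>0}\Bigl\{s(\lambda)+\frac\lambda{T^2}\Bigr\}.
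$$

The function $b_N$ is non-increasing and does not depend on the state space.

For $r>0$, define $T(r)=\sup\{T:b_N(T)>r\}$ and $\lambda(r)=\sup\{\lambda:s(\lambda)>r\}$, with $\sup\emptyset=0$. If $b_N(T)>r$, the choice $\lambda=rT^2/2$ shows that $s(rT^2/2)>r/2$. Hence $rT(r)^2\le2\lambda(r/2)$. Integrating over level sets,

$$
\int_0^\infty Tb_N(T)^2\,dT=\int_0^\infty rT(r)^2\,dr\le4\int_0^\infty\lambda(r)\,dr=4\int_0^\infty s(\lambda)\,d\lambda\le4 .
$$

Lemma 1 and the monotonicity of $b_N$ give $\alpha^*\le\liminf_Nb_N$. Fatou's lemma proves the upper bound in Theorem 4. ∎

### C.2 The Converse

For $j\ge1$, put

$$
r_j=2^{-j}/5,\qquad T_j=\sup\{T:a(T)>r_{j+1}\},\qquad\theta_j=2^{-j}T_j .
$$

Apply the same level-set formula to $a$, and keep the contribution of each interval $r_{j+2}<r<r_{j+1}$. This gives

$$
\int_0^\infty Ta^2\,dT\ge\sum_jT_j^2\,\frac{r_{j+1}^2-r_{j+2}^2}2=\frac3{800}\sum_j\theta_j^2 .
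$$

So $\sum_j\theta_j^2\le8/9$.

Take disjoint blocks of $n_j=\lfloor2^{-j}N\rfloor$ coordinates, omitting empty blocks. They use fewer than $N$ coordinates. Let the blocks of a pattern be independent, with block $j$ uniform on the sphere of radius $\theta_j\sqrt N$. Set the remaining coordinates to constants that bring the squared norm to $N$.

Given $T$ with $a(T)>0$, choose $j$ with $r_{j+1}<a(T)\le r_j$. Then $T\le T_j$. Let the state space be the uniform measure on the sphere of radius $\sqrt N$ in block $j$.

Only block $j$ of each pattern now affects the Gibbs state or the nearest-pattern rule. The model is therefore the spherical model in dimension $n_j$, at temperature

$$
\frac{n_jT}{N\theta_j}\le\frac T{T_j}\le1 .
$$

On the sphere, the alignment with the target decreases stochastically with temperature, and the conditional success probability increases with that alignment. So the success probability is at least its value at temperature $1$. Since $\alpha_S(1)=\frac12\ln\frac{1+\sqrt5}2>\frac15$, we conclude that

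$$
\alpha_c(T)\ge2^{-j}\alpha_S(1)>r_j\ge a(T).\qquad∎
$$

## Appendix D. Derivation of the Bound for Uniform Patterns

Let $\sigma$ be the uniform probability measure on the unit sphere of dimension $n=N-1\ge2$. We use the logarithmic entropy–energy inequality under the curvature-dimension condition $CD(n-1,n)$ (Bakry et al., 2014, Section 6.8). For every smooth positive probability density $\rho$, it states that

$$
\int\rho\ln\rho\,d\sigma\le\frac n2\ln\Bigl(1+\frac1{n(n-1)}\int|\nabla\ln\rho|^2\rho\,d\sigma\Bigr). \tag{12}
$$

Put $u=\xi/\sqrt N$, $v=x/\sqrt N$ and $\kappa=N/T$. Let $\nu$ be the rescaled state measure, and set $\Lambda(u)=\ln\int e^{\kappa u\cdot v}\,\nu(dv)$. The conditional density of $u$ given $v$ is $\rho_v(u)\propto e^{\kappa u\cdot v-\Lambda(u)}$. Writing $P_u$ for the projection onto $u^\perp$ and $m(u)=\mathbb E[v\mid u]$, we have

$$
\nabla\ln\rho_v(u)=\kappa P_u\bigl(v-m(u)\bigr).
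$$

Set $W=\mathbb E|P_u(v-m(u))|^2$ and $r=\mathbb E[u\cdot v]$. The spherical Laplacian satisfies $\Delta_u(u\cdot v)=-n\,u\cdot v$, so

$$
\Delta_u\Lambda(u)=-n\kappa\,u\cdot m(u)+\kappa^2\,\mathbb E\bigl[|P_u(v-m(u))|^2\bigm|u\bigr].
$$

The left side has mean zero because $u$ is uniform. Therefore $\kappa W=nr$. On the other hand,

$$
W\le\mathbb E|P_uv|^2=1-\mathbb E(u\cdot v)^2\le1-r^2 .
$$

Thus $(n/\kappa)\,r\le1-r^2$, which implies $r\le\phi(nT/N)$.

Apply (12) to $\rho_v$, average over $v$, and use Jensen's inequality:

$$
I_N(T)\le\frac n2\ln\Bigl(1+\frac{\kappa^2W}{n(n-1)}\Bigr)\le\frac{N-1}2\ln\Bigl(1+\frac N{N-2}\cdot\frac{\phi(nT/N)}T\Bigr).
$$

Since $T\phi(T)=1-\phi(T)^2$, we have $1+\phi(T)/T=(1-\phi(T)^2)^{-1}$. Hence $\limsup_NI_N(T)/N\le\alpha_S(T)$, and Lemma 1 proves Theorem 5. ∎
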